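# A Short Proof of the Smoothed $L^1$ Characterisation of Fidelity Estimation from Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi, Oufkir and Salzmann showed that, in a black box model motivated by Pauli and displaced parity measurements, the cost of fidelity estimation is governed by a smoothed $L^1$-norm of the target. We give a short proof of their theorem, with the same generality and constants. The hard instance is the target clipped at an explicit height. One pointwise identity shows that it has the required properties, and adaptive algorithms are handled by the Cauchy–Schwarz inequality on a finite sum. The same identity shows that their upper bound is tight for every normalised target in this model. We also recover their result on Fock states without asymptotic estimates for Laguerre polynomials.

## 1 Introduction

To check that a device prepares a pure state $\rho$, one can estimate the fidelity $F(\rho,\sigma)=\operatorname{Tr}(\rho\sigma)$ with the state $\sigma$ that it really produces. Direct fidelity estimation [FL11, dSLCP11] writes this number as an inner product

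$$\langle f,g\rangle=\int_\Omega fg\,d\mu .$$

For bosonic modes, $f$ and $g$ are the Wigner functions of $\rho$ and $\sigma$. For qubits, they list the expectation values of the Pauli strings. In both cases $f$ is known, and one copy of $\sigma$ yields one outcome $\pm r$ with mean $g(\lambda)$, at a point $\lambda$ of our choice.

Fawzi, Oufkir and Salzmann [FOS24] bounded the number $N_{\varepsilon,\delta}(f,\mathcal S)$ of outcomes needed for accuracy $\varepsilon$ and failure probability $\delta$ when $g$ ranges over a set $\mathcal S$. Their upper bound comes from importance sampling and is already short. Nearly all of the work lies in the lower bound, which leads to the question:

> *Can a hard instance be written down directly from the target?*

We show that it is enough to clip $f$ and rescale.

### 1.1 Main results

**Black box overlap estimation.** Let $\mathcal S_{\max}=\{g:\|g\|_2\le1,\ \|g\|_\infty\le r\}$, and let $\|f\|_1^{(\eta)}$ be the infimum of the $L^1$-norm over the $L^2$-ball of radius $\eta$ around $f$. The main theorem of [FOS24] (Eq. (1.7) and Theorems 3.1 and 3.3 there) states that, for $f\in\mathcal S_{\max}$ with $\|f\|_2=1$,

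$$\left(\frac{r\|f\|_1^{(2\varepsilon)}}{2\varepsilon}\right)^2\log\frac1{3\delta}\ \le\ N_{\varepsilon,\delta}(f,\mathcal S_{\max})\ \le\ 2\inf_{0\le\varepsilon'<\varepsilon}\left(\frac{r\|f\|_1^{(\varepsilon')}}{\varepsilon-\varepsilon'}\right)^2\log\frac1\delta. \tag{1.1}$$

We prove this in Theorems 3.1 and 3.2, together with the accompanying bounds for general $\mathcal S$. The key observation is that if $h$ is $f$ clipped to $[-t,t]$, then

$$\langle f,h\rangle=\|h\|_2^2+t\,\|f-h\|_1 .$$

By definition of the smoothed norm, the two terms on the right cannot both be small. So $h$ is a uniformly small function that overlaps well with $f$. The two proofs of the lower bound compare as follows.

| Step | [FOS24, Section 3.2] | Section 3.2 below |
|---|---|---|
| Threshold | Defined by a supremum and controlled by dominated convergence | An explicit formula |
| Hard instance | Two different constructions, depending on the threshold | One clipped function |
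| Strict gap between overlaps | A perturbing sequence and a limit | Automatic |
| Adaptive algorithms | Relative entropy, data processing, a binary divergence estimate, the chain rule and comparison with $\chi^2$ | Cauchy–Schwarz on a finite sum |

The two sides of (1.1) use different smoothing parameters. Proposition 3.5 removes this gap.

**Fidelity estimation for Fock states.** The longest application in [FOS24] shows that the $n$-th Fock state costs $\Theta(n\varepsilon^{-2}\log(1/\delta))$ displaced parity measurements. Its proof splits phase space into three regions and uses a Hilb-type formula and estimates of Askey–Wainger, Markett and Landau. Section 4 replaces all of these by one differential inequality. We do not revisit the other applications, which can use the black box theorems exactly as before.

### 1.2 Related work

The model, the statement (1.1) and the result on Fock states are due to [FOS24], and we know of no other proof of them. We keep that paper's reduction for the upper bound, whose sampling rule also appears in [PWB15, GPR23]. We also keep the comparison with the zero function, the choice $g=f$ in one degenerate case, and the comparison of $|n\rangle$ with $|n+2\rangle$. A level similar to our clipping height separates the two cases of its Lemma 3.5.

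The link between two-point lower bounds and optimal estimators of linear functionals goes back to Donoho and Liu [DL91]. It was developed through convex duality in [JN09, PW19] and applied to fidelity estimation in [SRS+21]. These works treat a fixed observation scheme. Adaptive, instance-optimal bounds in a high-precision regime are obtained from Fisher information in [CGZ26]. We use none of these results, although Lemma 3.4 can be read as an explicit dual solution.

Our tools are classical. The splitting $f=h+(f-h)$ pairs Huber's clipping [Hub64] with soft thresholding [DJ94]. The Cauchy–Schwarz step is the second-moment form of Le Cam's method; see [BL96] and the proof of [PW19, Theorem 1]. Section 4 uses an energy function in the manner of Sonin [Sze75, Section 7.31], and Appendix A follows Huber's construction of confidence intervals from tests [Hub68]. The contribution is the shorter route that these tools provide.

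### 1.3 Outline of the article

- Section 2 fixes notation and records the clipping identity.
- Section 3 proves the main theorem and the tightness of its upper bound.
- Section 4 treats Fock states.
- Appendix A justifies the exact constant on the right of (1.1); see Remark 3.3.

## 2 Preliminaries

### 2.1 Notation

Fix a measure space $(\Omega,\mu)$ and $r>0$. Functions are real and measurable, logarithms are natural, and $0/0=0$. Since any point may be queried, functions are defined everywhere and $\|\cdot\|_\infty$ is the supremum. To work with essential suprema instead, choose representatives that vanish on the exceptional null sets.

### 2.2 Smoothed $L^1$-norm and clipping

For $f\in L^2$, $\eta\ge0$ and $\varepsilon>0$, put

$$\|f\|_1^{(\eta)}=\inf\big\{\|\tilde f\|_1:\|f-\tilde f\|_2\le\eta\big\},\qquad M_\varepsilon(f)=\inf_{0\le\varepsilon'<\varepsilon}\frac{\|f\|_1^{(\varepsilon')}}{\varepsilon-\varepsilon'} .$$

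Integrable simple functions are dense in $L^2$, so $\|f\|_1^{(\eta)}$ is finite for $\eta>0$, and $M_\varepsilon(f)$ is finite too.

For $t>0$ write $[f]_t=\max\{-t,\min\{f,t\}\}$. The function $h=[f]_t$ satisfies $(f-h)h=t|f-h|$. Indeed, wherever $f-h$ is nonzero, $h$ has modulus $t$ and the same sign as $f-h$. Integrating gives

$$\langle f,h\rangle=\|h\|_2^2+t\,\|f-h\|_1 . \tag{2.1}$$

## 3 Black box overlap estimation

Let $f\in L^2$ be known, and let $\mathcal S$ be a set of $L^2$-functions bounded in modulus by $r$. Querying an unknown $g\in\mathcal S$ at $\lambda\in\Omega$ returns a fresh sample $Y_\lambda$ with

$$\mathbb P(Y_\lambda=\pm r)=\tfrac12\big(1\pm g(\lambda)/r\big).$$

Algorithms may be randomised and adaptive. We write $N_{\varepsilon,\delta}(f,\mathcal S)$ for the least $N\ge0$ such that some $N$-query algorithm, for every $g\in\mathcal S$, returns $\langle f,g\rangle$ to within $\varepsilon$ with probability at least $1-\delta$. Throughout, $\varepsilon>0$ and $0<\delta<1$.

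**Theorem 3.1 (Upper bound).** *Let $f\in L^2$, $\mathcal S\subseteq\mathcal S_{\max}$ and $M=M_\varepsilon(f)$. An empirical mean of non-adaptive samples achieves*

$$N_{\varepsilon,\delta}(f,\mathcal S)\le 2r^2M^2\log(2/\delta)+1. \tag{3.1}$$

*The same sampling rule with different post-processing achieves*

$$N_{\varepsilon,\delta}(f,\mathcal S)\le 2r^2M^2\log(1/\delta). \tag{3.2}$$

**Theorem 3.2 (Lower bound).** *Let $f\in L^2$, and let $g_1,g_2\in\mathcal S$ satisfy $|\langle f,g_1-g_2\rangle|>2\varepsilon$. Then*

$$N_{\varepsilon,\delta}(f,\mathcal S)\ge\frac1\kappa\log\frac1{3\delta},\qquad\text{where }\ \kappa=\left\|\frac{(g_1-g_2)^2}{r^2-g_2^2}\right\|_\infty . \tag{3.3}$$

*If $f\in\mathcal S_{\max}$ and $\|f\|_2=1$, then*

$$N_{\varepsilon,\delta}(f,\mathcal S_{\max})\ge\left(\frac{r\|f\|_1^{(2\varepsilon)}}{2\varepsilon}\right)^2\log\frac1{3\delta}. \tag{3.4}$$

**Remark 3.3.** The bound stated in [FOS24, Theorem 3.1] is (3.2). The proof there omits the prefactor $2$ in the two-sided Hoeffding inequality and does not round $N$, so what it establishes is (3.1). The difference does not affect the characterisation up to constants. Appendix A serves only to recover the printed form.

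### 3.1 Proof of the upper bound

**Proof of Theorem 3.1.** Take $\varepsilon'<\varepsilon$ and $\tilde f\in L^1$ with $\|f-\tilde f\|_2\le\varepsilon'$. Then $|\langle f-\tilde f,g\rangle|\le\varepsilon'$ for all $g\in\mathcal S$. If $\|\tilde f\|_1=0$, the output $0$ needs no queries.

Otherwise, draw $\lambda$ with density $|\tilde f|/\|\tilde f\|_1$. The variable $\operatorname{sgn}(\tilde f(\lambda))\,Y_\lambda/r$ is a random sign with mean $m=\langle\tilde f,g\rangle/(r\|\tilde f\|_1)$. It therefore suffices to estimate $m$ to within

$$a=\frac{\varepsilon-\varepsilon'}{r\|\tilde f\|_1},$$

and $1/a$ can be taken arbitrarily close to $rM$. By Hoeffding's inequality [Hoe63], the average of $N$ independent signs misses its mean by more than $a$ with probability at most $2e^{-Na^2/2}$. So every integer $N>2r^2M^2\log(2/\delta)$ suffices, which gives (3.1).

The estimator of Lemma A.1 fails with probability at most $e^{-(N+1)a^2/2}$. With it, $N=\lfloor2r^2M^2\log(1/\delta)\rfloor$ suffices, which gives (3.2). ∎

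### 3.2 Proof of the lower bound

We first write down the hard instance.

**Lemma 3.4.** *Let $f\in L^2$ and $\eta>0$, and suppose that $A=\|f\|_1^{(\eta)}>0$. Put*

$$h=[f]_{\eta^2/A},\qquad g=\frac{h}{\max\{\eta,\|h\|_2\}} .$$

*Then $\|g\|_2\le1$, $\|g\|_\infty\le\eta/A$ and $\langle f,g\rangle>\eta$.*

**Proof.** The two norm bounds are immediate. If $\|h\|_2>\eta$, then (2.1) gives $\langle f,g\rangle\ge\|h\|_2>\eta$. If $\|h\|_2\le\eta$, then $\|f-h\|_1\ge A$ by definition of $A$, and (2.1) gives $\eta\langle f,g\rangle\ge\|h\|_2^2+\eta^2>\eta^2$. The last step holds because $A>0$ forces $f$, and hence $h$, to be nonzero in $L^2$. ∎

**Proof of Theorem 3.2.** We may assume $\delta\le1/3$ and $\kappa<\infty$. Take a successful $N$-query algorithm and fix its random choices in advance. Write the answers as $ry_1,\dots,ry_N$ with $y\in\{\pm1\}^N$. The output is now a function of $y$, and the $i$-th query $\lambda_i$ is a function of $y_1,\dots,y_{i-1}$. Under $g_j$, the string $y$ has probability

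$$P_j(y)=\prod_{i=1}^N\frac{1+y_i\,g_j(\lambda_i)/r}{2}.$$

Since $\kappa<\infty$, $P_1$ vanishes wherever $P_2$ does. At every point of $\Omega$,

$$\sum_{s=\pm1}\frac{(1+sg_1/r)^2}{2(1+sg_2/r)}=1+\frac{(g_1-g_2)^2}{r^2-g_2^2}\le e^\kappa .$$

Summing over $y_N$, then over $y_{N-1}$, and so on, we get $\sum_yP_1(y)^2/P_2(y)\le e^{\kappa N}$. Let $E$ be the event that the output is within $\varepsilon$ of $\langle f,g_1\rangle$. By Cauchy–Schwarz,

$$P_1(E)^2\le e^{\kappa N}P_2(E).$$

The square is convex, so this inequality survives averaging over the random choices. On $E$ the algorithm is right for $g_1$ and wrong for $g_2$. Hence $\frac13\le(1-\delta)^2\le e^{\kappa N}\delta$, which is (3.3).

For (3.4), let $A=\|f\|_1^{(2\varepsilon)}$. We may assume $A>0$, so that $2\varepsilon<\|f\|_2=1$. There is $g\in\mathcal S_{\max}$ with $\|g\|_\infty\le2\varepsilon/A$ and $\langle f,g\rangle>2\varepsilon$: use Lemma 3.4 with $\eta=2\varepsilon$ if $2\varepsilon/A\le r$, and take $g=f$ otherwise. Now apply (3.3) to the pair $(g,0)$, for which $\kappa\le(2\varepsilon/(rA))^2$. ∎

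This completes the proof of the main theorem.

### 3.3 Matching upper and lower bounds

A different clipping height shows that $M_\varepsilon(f)$ itself determines the sample complexity, with no assumption on the tail of $f$.

**Proposition 3.5.** *Let $f\in L^2$, $\varepsilon<\|f\|_2$, $\delta\le1/3$ and $M=M_\varepsilon(f)$. Then*

$$N_{\varepsilon,\delta}(f,\mathcal S_{\max})\ge\frac{r^2M^2-1}{4}\log\frac1{3\delta}. \tag{3.5}$$

*In particular, if $f\in\mathcal S_{\max}$, $\|f\|_2=1$, $\varepsilon\le1/2$ and $\delta\le1/4$, then $N_{\varepsilon,\delta}(f,\mathcal S_{\max})=\Theta(r^2M^2\log(1/\delta))$ with universal constants.*

**Proof.** We may assume $rM>1$. Fix $b\in(1/M,r)$ and put $g_s=[sf]_b$ for $s\ge0$. The norm $\|g_s\|_2$ is continuous in $s$ and vanishes at $s=0$.

Suppose that $\|g_s\|_2=1$ for some $s$. Applying (2.1) to $h=g_s/s=[f]_{b/s}$ gives

$$\langle f,g_s\rangle=\|h\|_2+b\|f-h\|_1\ \ge\ \|h\|_2+\|f-h\|_1/M\ \ge\ \varepsilon,$$

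where the last step is the definition of $M$. The first inequality is strict unless $h=f$ almost everywhere, and in that case the second is strict.

Otherwise $\|g_s\|_2<1$ for all $s$. As $s\to\infty$, the overlap $\langle f,g_s\rangle$ then increases to $b\|f\|_1\ge bM\varepsilon>\varepsilon$.

In both cases some $g_s\in\mathcal S_{\max}$ has $\langle f,g_s\rangle>\varepsilon$. Apply (3.3) to $(g_s,-g_s)$, for which $\kappa\le4b^2/(r^2-b^2)$, and let $b\downarrow1/M$. This proves (3.5).

Under the additional hypotheses, $\|f-\tilde f\|_2\le\varepsilon'$ implies $r\|\tilde f\|_1\ge\langle\tilde f,f\rangle\ge1-\varepsilon'$. Hence $rM\ge1/\varepsilon\ge2$, and (3.5) matches (3.1). ∎

## 4 Fidelity estimation for Fock states

For one bosonic mode, take $\Omega=\mathbb C$, $d\mu=\pi\,d\alpha$ and $r=2/\pi$. The Wigner function $W_\sigma(\alpha)$ of a state $\sigma$ is $r$ times the expected parity displaced to $\alpha$ [Roy77], and $\operatorname{Tr}(\rho\sigma)=\langle W_\rho,W_\sigma\rangle$. The set $\mathcal S_W$ of Wigner functions of states is therefore contained in $\mathcal S_{\max}$. Write $N^W_{\varepsilon,\delta}(\rho)=N_{\varepsilon,\delta}(W_\rho,\mathcal S_W)$.

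The Fock state $\rho_n=|n\rangle\langle n|$ has Wigner function

$$W_{\rho_n}(\alpha)=r(-1)^n\ell_n(4|\alpha|^2),\qquad \ell_n(x)=e^{-x/2}L_n(x),$$

where $L_n$ is the Laguerre polynomial. In particular, $|\ell_n|\le1$ on $[0,\infty)$. The following is [FOS24, Proposition 4.5] with explicit constants.

**Proposition 4.1 (Sample complexity for Fock states).** *For $n\ge0$ and $0<\varepsilon,\delta<1/4$,*

$$\frac{\sqrt{n+1}}{10}\le\int_{\mathbb C}|W_{\rho_n}|\,d\alpha\le2\sqrt{n+1}, \tag{4.1}$$

$$\frac{n+1}{960\,\varepsilon^2}\log\frac1{3\delta}\le N^W_{\varepsilon,\delta}(\rho_n)\le\frac{32(n+1)}{\varepsilon^2}\log\frac2\delta+1. \tag{4.2}$$

We use only the basic identities for Laguerre polynomials [Sze75, Section 5.1]. In terms of the $\ell_k$, they say that these functions are orthonormal in $L^2(0,\infty)$ and that, with $\ell_{-1}=0$,

$$x\ell_k=-(k+1)\ell_{k+1}+(2k+1)\ell_k-k\ell_{k-1}, \tag{4.3}$$

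$$2x\ell_k'=(k+1)\ell_{k+1}-\ell_k-k\ell_{k-1}, \tag{4.4}$$

$$(x\ell_k')'=\big(\tfrac x4-k-\tfrac12\big)\ell_k . \tag{4.5}$$

Here (4.4) combines (4.3) with $xL_k'=k(L_k-L_{k-1})$.

**Lemma 4.2.** *For all $n\ge0$ and $x\ge0$, we have $|\ell_{n+2}(x)-\ell_n(x)|\le5/\sqrt{n+1}$.*

**Proof.** Put $k=n+1$, $\nu=k+\frac12$ and $v=x\ell_k'$. By (4.5), the function

$$H=v^2+x\big(\nu-\tfrac x4\big)\ell_k^2=v^2-x\ell_kv'$$

has derivative $H'=(\nu-\frac x2)\ell_k^2\le\nu\ell_k^2$. Since $H(0)=0$ and $\int_0^\infty\ell_k^2=1$, it follows that $H\le\nu$.

The function $v$ vanishes at $0$ and at infinity, so $v^2$ is largest at a point where $v'=0$. At that point $v^2=H\le\nu$. Now (4.4) gives, everywhere,

$$k\,|\ell_{k+1}-\ell_{k-1}|=|2v+\ell_k-\ell_{k+1}|\le2\sqrt\nu+2\le5\sqrt k .\qquad∎$$

**Proof of Proposition 4.1.** In polar coordinates, $\int|W_{\rho_n}|\,d\alpha=\frac12\|\ell_n\|_1$, where norms of $\ell_n$ are taken on $(0,\infty)$. Orthonormality and Lemma 4.2 give

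$$1=\int_0^\infty\ell_n(\ell_n-\ell_{n+2})\,dx\le\frac{5\|\ell_n\|_1}{\sqrt{n+1}} .$$

With $c=4n+2$, the recurrence (4.3) gives $\|x\ell_n\|_2\le c$. Hence

$$\|\ell_n\|_1\le\|(c+x)^{-1}\|_2\,\|(c+x)\ell_n\|_2\le2\sqrt c .$$

This proves (4.1). It also gives $rM_\varepsilon(W_{\rho_n})\le4\sqrt{n+1}/\varepsilon$, so the upper bound in (4.2) follows from (3.1).

For the lower bound, let $\omega=\frac12(\rho_0+\rho_1)$. With $x=4|\alpha|^2$, its Wigner function is $\frac r2xe^{-x/2}\in[0,r/2]$. Consider the states

$$\sigma_1=3\varepsilon\rho_n+(1-3\varepsilon)\omega,\qquad\sigma_2=3\varepsilon\rho_{n+2}+(1-3\varepsilon)\omega .$$

Their fidelities with $\rho_n$ differ by $3\varepsilon$. The common part $\omega$ keeps the denominator in (3.3) away from zero, since $|W_{\sigma_2}|\le r(1+3\varepsilon)/2\le7r/8$. By Lemma 4.2, the pair $(W_{\sigma_1},W_{\sigma_2})$ has

$$\kappa\le\frac{9\varepsilon^2\cdot25/(n+1)}{1-49/64}=\frac{960\,\varepsilon^2}{n+1},$$

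and (3.3) finishes the proof. ∎

## A The constant in the upper bound

This appendix is used only for (3.2).

**Lemma A.1.** *Let $N\ge0$ and $a>0$. Given $N$ independent signs with unknown common mean $m\in[-1,1]$, there is a randomised estimator $\hat m$ with $\mathbb P_m(|\hat m-m|>a)\le e^{-(N+1)a^2/2}$ for every $m$.*

**Proof.** If $a\ge1$, output $0$. If $a<1$ and $N=0$, a uniform guess in $[-1,1]$ fails with probability at most $1-a/2\le e^{-a^2/2}$. So let $a<1$ and $N\ge1$.

*The estimator.* Let $T$ be the number of plus signs, plus an independent uniform variable on $[0,1)$. For $|\theta|\le1-a$, put

$$G_\theta(x)=\mathbb P_{\theta-a}(T\le x)+\mathbb P_{\theta+a}(T\le x).$$

This is non-increasing in $\theta$. Output $\hat m=\sup\{\theta:G_\theta(T)>1\}$, with $\sup\emptyset=a-1$. By Fatou's lemma it suffices to bound the failure probability for $|m|<1$.

For $|\theta|<1-a$, the function $G_\theta$ increases continuously and strictly from $0$ to $2$ on $[0,N+1]$. Let $c$ solve $G_\theta(c)=1$, so that

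$$\beta_\theta:=\mathbb P_{\theta-a}(T>c)=\mathbb P_{\theta+a}(T\le c).$$

If $\hat m>m+a$, then $\theta=m+a$ lies in this range and $T>c$. If $\hat m<m-a$, then $\theta=m-a$ lies in this range and $T\le c$. It thus suffices to show that $\beta_\theta\le\frac12e^{-(N+1)a^2/2}$.

*The error bound.* Let $p$ and $q$ be the laws of one sign with means $\theta-a$ and $\theta+a$. Then $p_++q_-=1-a$ and $p_-+q_+=1+a$, so Cauchy–Schwarz gives $\sum_\pm\sqrt{p_\pm q_\pm}\le\sqrt{1-a^2}$. For $u,w\ge0$, the sum $\sum_\pm\min\{up_\pm,wq_\pm\}$ is at most $\min\{u,w\}$ and at most $(1-a)\max\{u,w\}$. It is therefore at most $\sqrt{(1-a)uw}$.

The ratio $q^{\otimes N}/p^{\otimes N}$ is an increasing function of $\lfloor T\rfloor$. Let $z$ be its value at $\lfloor c\rfloor$. Then

$$(1+z)\beta_\theta=\sum_{y\in\{\pm1\}^N}\min\{z\,p^{\otimes N}(y),\,q^{\otimes N}(y)\}\le\sqrt{z(1-a)}\,(1-a^2)^{(N-1)/2}.$$

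Here we applied the bound $\sqrt{(1-a)uw}$ to the last sign and the bound $\sqrt{1-a^2}$ to each of the others. Finally, $2\sqrt z\le1+z$ and $1-a^2\le e^{-a^2}$. Also $1-a\le e^{-2a^2}$, by integrating $1/(1-a)\ge4a$. Together these give the claim. ∎
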